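\documentclass{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title[Extremal Eigenvalues to Fixed Accuracy in $O(n^2)$ Operations]{Extremal Eigenvalues of Dense Symmetric Matrices to Fixed Accuracy in $O(n^2)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{symmetric eigenvalue problem, Lanczos method, randomized rounding, multilevel iteration}
\subjclass{65F15, 65Y20, 68W20}

\begin{document}

\begin{abstract}
The uniform error estimate for $m$ iterations of the Lanczos method on an $n\times n$ symmetric matrix is of order $\ln^2 n/m^2$. No algorithm that only multiplies the matrix by vectors can avoid the dependence on $n$, and so such algorithms spend order $n^2\ln n$ operations on a dense matrix to reach a fixed accuracy. We show that this logarithm can be removed when the entries are available. For every $m\le n$, we give a randomized algorithm that performs $O(mn^2)$ operations in exact arithmetic and, with high probability, approximates an extremal eigenvalue to within $1/m^2$ times the width of the spectrum. No assumption is made on the entries or the eigenvalues. For fixed accuracy the cost is linear in the size of the input, which is optimal. For a matrix with $\nu n$ stored entries the cost is $O(m\nu n\ln(en/\nu))$, an improvement in order when $\nu=n^{1-o(1)}$. The proof combines randomized rounding and table lookup with an iteration that keeps the Lanczos rate while using, on average, a bounded number of binary digits of each entry per product. We also obtain estimates for several eigenvalues, the condition number, and the norm of a rectangular matrix.
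\end{abstract}

\maketitle

\section{Introduction}

Approximating the largest eigenvalue of a symmetric matrix is a basic task in numerical linear algebra, and often only modest accuracy is required. The standard tool is the Lanczos method with a random initial vector. In this paper, we ask how many arithmetic operations the task itself requires.

Let $\mathcal S^n$ be the set of real symmetric $n\times n$ matrices, and let $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ be the eigenvalues of $A\in\mathcal S^n$. We measure the quality of a unit vector $x$ by the relative error
$$\err(A,x)=\frac{\lambda_1(A)-x^TAx}{\lambda_1(A)-\lambda_n(A)}\in[0,1].$$
After $m$ iterations from an initial vector $b$, the Lanczos method returns the unit vector $x_m$ of least error in $\mathrm{span}\{b,Ab,\dots,A^{m-1}b\}$. Kuczy\'nski and Wo\'zniakowski \cite{KW} proved that, for $b$ uniform on the sphere, this error can be bounded in terms of $n$ and $m$ alone. In the sharpened form due to Urschel \cite[Theorem 3.1]{U}, the estimate is
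\begin{equation}\label{eqn:lanczos}
\max_{A\in\mathcal S^n}\E\big[\err(A,x_m)^p\big]^{1/p}\le .068\,\frac{\ln^2\big(n(m-1)^{8p}\big)}{(m-1)^2},\qquad n\ge100,\quad m\ge10,\quad p\ge1 .
\end{equation}
The experiments in \cite{KW} showed errors of order $m^{-2}$, and raised the question of whether the dimension belongs in such an estimate. For the Lanczos method, it does. The worst-case error tends to one if $m=o(\ln n)$, and, for large $n$, every method based on products with $A$ needs order $\epsilon^{-1/2}\ln n$ of them to reach a small error $\epsilon$ \cite{SER,U}. When $A$ is dense, these products take order
\begin{equation}\label{eqn:cost}
n^2\epsilon^{-1/2}\ln n
\end{equation}
operations, while reading the matrix takes only order $n^2$.

The lower bounds count products, and they do not apply to an algorithm that looks at the entries of $A$. A classical example shows that this distinction can matter.

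\begin{example}\label{ex:sign}
Suppose that every entry of $A\in\mathcal S^n$ is $\pm1$. Divide the coordinates of a vector $x$ into groups of about $\frac12\log_2n$, and tabulate the roughly $\sqrt n$ signed sums of each group. Each entry of $Ax$ is then a sum of about $2n/\log_2n$ tabulated numbers, whose addresses depend only on $A$. After the addresses have been found once, a product costs $O(n^2/\ln n)$ operations, and the logarithm in \eqref{eqn:cost} cancels.
\end{example}

A general real matrix has no repeated entries to exploit, and so it must first be rounded. Two difficulties arise. The entries may vary widely in size, so that the large ones have order $\ln n$ significant digits. In addition, error $\epsilon$ appears to require order $\ln(1/\epsilon)$ digits of every entry in every product, which restores the whole logarithm when $\epsilon$ is a power of $1/n$. We overcome both difficulties, and show that the cost of Example \ref{ex:sign} is attainable for every symmetric matrix.

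\subsection{Related Work}
Estimates of the type \eqref{eqn:lanczos} were extended to block methods by Musco and Musco \cite{MM}. The lower bound for adaptive matrix-vector algorithms is due to Simchowitz, El Alaoui, and Recht \cite{SER}. Kacham and Woodruff \cite{KaW} proved a nearly logarithmic lower bound on the number of rounds of general linear measurements needed to recover a low-rank matrix.

Faster algorithms are known in other settings. Sampling methods estimate eigenvalues with an error measured against the Frobenius norm \cite{MWW}, which may exceed the spectral norm by a factor of $\sqrt n$. Stochastic shift-and-invert methods are effective when the stable rank is small \cite{G}. For sparse matrices, dimension-independent running times are possible given a sparse initial vector with substantial overlap with the leading eigenvector \cite{HMWW}. At very high accuracy, methods based on fast matrix multiplication \cite{BGKS} are asymptotically faster than both the Lanczos method and the algorithm given here. We are not aware of an earlier algorithm that reaches an arbitrary fixed relative error on all of $\mathcal S^n$ in $o(n^2\ln n)$ operations.

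Several of our ingredients are known. The tables of Example \ref{ex:sign} go back to Lupanov \cite{Lu} and Arlazarov, Dinic, Kronrod, and Faradzev \cite{ADKF}. Liberty and Zucker \cite{LZ} used the idea to multiply real vectors by matrices over a finite alphabet, and the savings for sparse $0$--$1$ matrices in Lemma \ref{lm:table} also appear in the graph compression of Feder and Motwani \cite{FM}. Achlioptas and McSherry \cite{AM} observed that random quantization has a small effect in the spectral norm, and proposed it as a way to accelerate spectral computations.

Our recursion \eqref{eqn:rec} is a damped form of the scaled Newton iteration of Pan and Schreiber \cite{PS}, with a different matrix at each step. Our outer loop is the usual search for a shift, as in \cite{G}. The idea of applying a cheap operator often and an expensive one rarely underlies multilevel preconditioning \cite{AV}, gradient sliding \cite{LO}, and leapfrog--Chebyshev time stepping \cite{CHS}. Nesting two-level solvers in the usual way loses a constant factor at each level. The point of Lemma \ref{lm:rec} is that only one constant factor is lost in total, however many levels there are.

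\subsection{Contributions and Remainder of Paper}
Our main result is Theorem \ref{thm:main}. For any $A\in\mathcal S^n$ and $m\le n$, a randomized algorithm using $O(mn^2)$ operations in exact arithmetic returns a unit vector $x$ with $\err(A,x)\le m^{-2}$ with high probability. Thus, for dense matrices, the dimension-free rate suggested by the experiments of \cite{KW} is attainable for the cost of $O(m)$ Lanczos iterations. For instance, with a budget of $n^2\sqrt{\ln n}$ operations, the worst-case error of the Lanczos method tends to one, while ours is $O(1/\ln n)$. For fixed accuracy the cost is $O(n^2)$, which is optimal.

The iteration behind this result applies whenever a matrix is available at several accuracies. Suppose that $\|A\|\le1$, and that a product with a fixed symmetric $\delta$-approximation of $A$ costs $\delta^{-\gamma}$. In Theorem \ref{thm:prec}, we show that, for $\gamma\ne1/2$, small $\epsilon$, and $n$ large in terms of $\epsilon$, the optimal cost of reaching error $\epsilon$ is of order $\epsilon^{-\max\{\gamma,1/2\}}\ln n$. Running the Lanczos method at the final accuracy gives $\epsilon^{-\gamma-1/2}\ln n$.

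These results have three limitations. The improvement in Theorem \ref{thm:main} disappears for matrices with $n^{2-c}$ entries, $c>0$ fixed. As in \cite{KW,U}, round-off in the vector operations is not analyzed. Finally, the constants are large, and we report no experiments and make no claim about practical speed.

In Section 2, we fix the model of computation. In Section 3, we prove the main theorem. In Section 4, we treat products of variable accuracy. In Section 5, we give estimates for several eigenvalues, with no gap assumption, as well as for the condition number and the norm of a rectangular matrix.

\section{Preliminary Results}

An \emph{operation} is an exact addition, subtraction, multiplication, division, square root, or comparison of real numbers, a draw of a uniform or Gaussian random variable, a memory access, or an arithmetic operation on indices of $O(\ln n)$ bits. We never take the integer part of a real number at unit cost, and never pack several coordinates of a vector into one number.

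A matrix $A\in\mathcal S^n$, $n\ge2$, is given by a sorted list of the stored entries of each row. The stored positions form a symmetric set that contains the diagonal and every nonzero entry. We write their number as $\nu n$, so that $1\le\nu\le n$, with $\nu=n$ for a dense matrix. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A \emph{product} is always a matrix-vector product.

The relative error is unchanged if $A$ is replaced by $A-(\tr A/n)I$. After this replacement, $\lambda_n\le0\le\lambda_1$, and therefore
\begin{equation}\label{eqn:center}
\|A\|\le\lambda_1(A)-\lambda_n(A).
\end{equation}
If the resulting matrix is zero, then every vector is exact, and we define the error to be zero. Statements about $\lambda_n$ follow by considering $-A$.

We need only the following crude and standard estimate for the power method.

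\begin{proposition}\label{prop:power}
Let $R\ne0$ be a positive semidefinite operator on a Euclidean space of dimension at most $n$, let $b$ be a standard Gaussian vector, and let $y=R^tb$. Then
$$\bP\left[\frac{y^TRy}{y^Ty}<\frac23\|R\|\right]\le\sqrt{2n}\,(2/3)^t .$$
\end{proposition}

\begin{proof}
Suppose that the eigenvalues of $R$ are $1=r_1\ge r_2\ge\cdots$, and write $b$ in an eigenbasis. Then
$$y^TRy-\tfrac23y^Ty=\sum_ib_i^2r_i^{2t}\big(r_i-\tfrac23\big)\ge\tfrac13b_1^2-(2/3)^{2t+1}\|b\|^2 .$$
This is nonnegative unless $|b_1|<\sqrt2\,(2/3)^t\|b\|$. The standard bound $\bP[\,|b_1|<u\|b\|\,]\le u\sqrt n$ for a coordinate of a random unit vector gives the result.
\end{proof}

\section{A Dimension-Free Upper Bound for Dense Matrices}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
For every $q\ge1$, there are a constant $C_q$ and a randomized algorithm with the following property. Given $A\in\mathcal S^n$ with $\nu n$ stored entries and an integer $1\le m\le n$, the algorithm performs at most
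$$C_q\,m\,\nu n\ln(en/\nu)$$
operations, and returns a unit vector $x$ such that
$$\bP\left[\frac{\lambda_1(A)-x^TAx}{\lambda_1(A)-\lambda_n(A)}\le\frac1{m^2}\right]\ge1-n^{-q}.$$
In particular, the number of operations is at most $C_q\,mn^2$, and
$$\E\big[\err(A,x)^p\big]^{1/p}\le\frac2{m^2}\qquad\text{for }1\le p\le q/2 .$$
\end{theorem}

The proof has two independent parts, which are combined at the end of the section. In Lemmas \ref{lm:table}, \ref{lm:digits}, and \ref{lm:approx}, we construct approximations of $A$ with error $2^{-s}\|A\|$, whose products cost $O((s+1)n^2/\ln n)$ in the dense case. In Lemmas \ref{lm:rec} and \ref{lm:alg}, we give an iteration that makes $O(m\ln n)$ products, of which only a fraction $O(2^{-j})$ involve more than $O(j)$ digits.

We begin with a version of Example \ref{ex:sign} that takes advantage of sparsity. It is needed even for dense $A$, in order to handle the leading digits of the large entries.

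\begin{lemma}\label{lm:table}
Let $D\in\{0,1\}^{a\times b}$ have at most $z$ ones, $0<z\le ab$, given by sorted row lists, and let $Q>1$. After $O(z+a+Q^2)$ operations of preparation, each product of $D$ with a real vector can be computed in
$$O\left(a+Qb+\frac{z\ln(eab/z)}{\ln Q}\right)$$
operations.
\end{lemma}

\begin{proof}
Define the weight of a finite, possibly empty, sequence $(u_1,\dots,u_r)$ of positive integers to be $\prod_i2u_i^2$, and call the sequence a \emph{pattern} if its weight is at most $Q$. The reciprocals of the weights of all sequences sum to $\sum_{r\ge0}(\pi^2/12)^r<6$, and so there are at most $6Q$ patterns. Deleting the last term of a pattern gives a pattern. We may therefore store the patterns as a tree, with the children of each node held in an array indexed by the last term. This takes $O(Q^2)$ operations.

Given $x\in\R^b$, extended by zeros, we compute
$$x_c+x_{c+u_1}+\dots+x_{c+u_1+\dots+u_r}$$
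for every column $c$ and every pattern. Each of these $O(Qb)$ numbers is obtained from that of the parent pattern by one addition.

During the preparation, we cut the ones of each row into pieces, greedily from left to right, so that the gaps between consecutive ones within a piece form a pattern. This takes $O(z+a)$ steps in the tree. Each entry of $Dx$ is then the sum of one tabulated number per piece.

It remains to count the pieces. If a piece is not the last in its row, then its gaps, together with the gap that follows it, have weight greater than $Q$. These sets of gaps are disjoint. In the whole matrix, there are $z'\le z$ gaps, with sum at most $ab$. By the concavity of the logarithm,
$$\sum_{\text{gaps }u}\ln(2u^2)\le2\sum_{\text{gaps }u}\ln(eu)\le2z'\ln(eab/z')\le2z\ln(eab/z),$$
where the last step uses that $w\ln(eab/w)$ increases on $(0,ab]$. Hence there are at most $a+2z\ln(eab/z)/\ln Q$ pieces.
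\end{proof}

Next, we apply this lemma to the binary digits of a matrix whose stored entries have bounded mean square.

\begin{lemma}\label{lm:digits}
Let $G\in\R^{a\times n}$, $a\ge n\ge2$, have at most $z$ stored entries, where $a\sqrt n\le z\le an$, and suppose that $\|G\|_F^2\le2z$. In $O((S+1)z)$ operations, one can prepare random matrices $G^{(0)},\dots,G^{(S)}$ such that, for each $s$,
\begin{enumerate}
\item[(i)] the entries of $G^{(s)}-G$ are independent, have mean zero, are at most $2^{-s}$ in magnitude, and vanish outside the stored positions;
\item[(ii)] a product with $G^{(s)}$ or its transpose costs $O\big((s+1)\,z\ln(ean/z)/\ln n\big)$ operations.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $2z/n^2$ entries have magnitude $n$ or more. We keep these exactly, and multiply by them directly. By treating the positive and negative entries separately, we may then assume that $0\le G_{ij}<n$. Write the entries in binary,
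$$G=\sum_{l\ge-\lceil\log_2n\rceil}2^{-l}D_l,\qquad D_l\in\{0,1\}^{a\times n},$$
and set
$$G^{(s)}=\sum_{l\le s}2^{-l}D_l+2^{-s}E_s,$$
where $E_s$ has independent Bernoulli entries and mean $2^s\sum_{l>s}2^{-l}D_l$. This gives (i).

The required digits of an entry are found by $O(S+1+\ln(1+G_{ij}))$ doublings, subtractions, and comparisons. Since $\sum\ln(1+G_{ij})\le\sum G_{ij}\le\sqrt2\,z$, the total is $O((S+1)z)$. We prepare each $D_l$, each $E_s$, and their transposes according to Lemma \ref{lm:table}, with $Q=n^{1/4}$. The row lists of the transposes are found by bucket sort. This takes $O((S+1)z+a\ln n)=O((S+1)z)$ further operations.

A product with $G^{(s)}$ involves $O(s+\ln n)$ of these matrices. The first two terms in Lemma \ref{lm:table} contribute $O((s+\ln n)an^{1/4})$, which is $O((s+1)z/\ln n)$ because $z\ge a\sqrt n$. Each of $D_0,\dots,D_s,E_s$ has at most $z$ ones. For $l\ge1$, a one in $D_{-l}$ requires an entry of size at least $2^l$, and so $D_{-l}$ has at most $z_l=2z4^{-l}$ ones. As
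$$\sum_{l\ge1}z_l\ln(ean/z_l)=O\big(z\ln(ean/z)\big),$$
statement (ii) follows.
\end{proof}

To bound the rounding error in the spectral norm without losing a logarithm, we recall a result of Bandeira and van Handel.

\begin{proposition}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{prop:bvh}
There is an absolute constant $c_0>0$ with the following property. Let $X\in\mathcal S^n$ have independent mean-zero entries on and above the diagonal, with $|X_{ij}|\le\beta$ and $\sum_j\E X_{ij}^2\le v^2$ for all $i$. Then, for all $u\ge0$,
$$\bP\big[\|X\|\ge5v+u\big]\le n\,e^{-c_0u^2/\beta^2}.$$
\end{proposition}

\begin{lemma}\label{lm:approx}
Fix $q\ge1$. Let $A\in\mathcal S^n$, $A\ne0$, have $\nu n$ stored entries, and let $S\le20n$. In $O((S+1)\nu n)$ operations, one can prepare random matrices $A^{(0)},\dots,A^{(S)}\in\mathcal S^n$ such that a product with $A^{(s)}$ costs
$$O\big((s+1)\,\nu n\ln(en/\nu)/\ln n\big)$$
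operations, and, with probability at least $1-n^{-q}/2$,
\begin{equation}\label{eqn:approx}
\|A-A^{(s)}\|\le2^{-s}\|A\|,\qquad s=0,\dots,S .
\end{equation}
The implied constants depend only on $q$.
\end{lemma}

\begin{proof}
If $\nu<\sqrt n$, or if $n$ is below a constant depending on $q$, we take $A^{(s)}=A$. Otherwise, let $r\le\|A\|$ be the largest norm of a row of $A$. Let $d_i$ be $\nu$ plus the number of stored entries in row $i$, so that $\sum_id_i=2\nu n$.

Write $A=F+F^T$, where $F_{ii}=A_{ii}/2$, and each off-diagonal pair $A_{ij}=A_{ji}$ is placed in whichever of the rows $i,j$ of $F$ has the larger value of $d$, with ties broken arbitrarily. Let $\Delta=\mathrm{diag}(\sqrt{d_i})$ and $G=\Delta F/r$. The rows of $F$ have norm at most $r$, and so $\|G\|_F^2\le2\nu n$. We apply Lemma \ref{lm:digits} with $a=n$ and $z=\nu n$, and set
$$F^{(s)}=r\Delta^{-1}G^{(s+4)},\qquad A^{(s)}=F^{(s)}+\big(F^{(s)}\big)^T .$$
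The operation counts follow from that lemma.

Let $h=2^{-s-3}r$. The matrix $A^{(s)}-A$ has independent mean-zero entries on and above the diagonal. They vanish outside the stored positions, and the $(i,j)$ entry is at most $h/\sqrt{\max\{d_i,d_j\}}$ in magnitude. Proposition \ref{prop:bvh} applies with $v=h$, $\beta=h/\sqrt\nu$, and $u=3h$. It gives $\|A^{(s)}-A\|\le8h\le2^{-s}\|A\|$, except with probability $ne^{-9c_0\sqrt n}$. For $n$ large in terms of $q$, a union bound over $s$ completes the proof.
\end{proof}

Applying the Lanczos method to a single matrix $A^{(s)}$ already gives Theorem \ref{thm:main} with an additional factor of order $\ln(2m)$ in the cost. We now remove that factor. Suppose that $A,A_0,\dots,A_L\in\mathcal S^n$ and the positive numbers $\delta_0,\dots,\delta_L$ satisfy
\begin{equation}\label{eqn:levels}
\|A\|\le1,\qquad\|A-A_j\|\le\delta_j,\qquad\delta_{j+1}\le\frac{\delta_j}3,\qquad\sum_{j=0}^L2^j\sqrt{\delta_j}\le\frac14 .
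\end{equation}
For a shift $\sigma$ with $\lambda_1(A)<\sigma\le2$, let
$$M=\sigma I-A,\qquad M_j=(\sigma+2\delta_j)I-A_j .$$
Then $M+\delta_jI\preceq M_j\preceq M+3\delta_jI$, and, consequently,
\begin{equation}\label{eqn:mono}
0\prec M\preceq M_L\preceq\dots\preceq M_1\preceq M_0\preceq4I .
\end{equation}
Given $0\le k\le L$, we set $\eta_j=2^j\sqrt{\delta_j}+2^{j-k}/8$ for $j=0,\dots,k$, and define
\begin{equation}\label{eqn:rec}
B_0=\tfrac18I,\qquad B_{j+1}=4(1-\eta_{j+1})\big(B_j-B_jM_jB_j\big),\qquad j=0,\dots,k-1 .
\end{equation}
These matrices are never formed. A product with $B_{j+1}$ is computed from two products with $B_j$ and one with $M_j$. Hence a product with $B_k$ uses $2^{k-1-j}$ products with $A_j$ for each $j<k$, and $O(2^kn)$ other operations.

With exact matrices and no damping, \eqref{eqn:rec} acts on the eigenvalues of $B_jM$ by the Chebyshev doubling map $w\mapsto4w(1-w)$. The damping $\eta_j$ keeps these eigenvalues away from one. It is large enough to absorb the error of $A_j$, and small enough to be summable.

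\begin{lemma}\label{lm:rec}
The matrix $B_k$ is symmetric positive definite, and
$$M_k\preceq B_k^{-1}\preceq16M+18\cdot4^{-k}I .$$
\end{lemma}

\begin{proof}
By \eqref{eqn:levels}, we have $\sum_{j=0}^k\eta_j\le1/2$. We first prove by induction that $B_j\succ0$ and
\begin{equation}\label{eqn:inv}
M_j\preceq(1-\eta_j)B_j^{-1}.
\end{equation}
For $j=0$, this follows from $M_0\preceq4I$. Suppose that it holds for some $j<k$, and let $X=B_j^{1/2}M_jB_j^{1/2}$, so that $0\prec X\preceq(1-\eta_j)I$. Then
\begin{equation}\label{eqn:factor}
B_{j+1}=4(1-\eta_{j+1})\,B_j^{1/2}(I-X)B_j^{1/2}\succ0 .
\end{equation}
The matrix $B_{j+1}M_j$ is similar to $4(1-\eta_{j+1})(I-X)X$, and so its eigenvalues are at most $1-\eta_{j+1}$. Together with \eqref{eqn:mono}, this gives $M_{j+1}\preceq M_j\preceq(1-\eta_{j+1})B_{j+1}^{-1}$. This proves \eqref{eqn:inv}, and with it the lower bound.

For $0\le w\le1-\eta_j$, we have $(1-w)^{-1}\le1+w/\eta_j$. Inverting \eqref{eqn:factor} therefore gives
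$$4^{j+1}B_{j+1}^{-1}\preceq\frac1{1-\eta_{j+1}}\left(4^jB_j^{-1}+\frac{4^j}{\eta_j}M_j\right).$$
We iterate this inequality, and use $\prod_j(1-\eta_j)\ge1/2$ and $M_j\preceq M+3\delta_jI$, to obtain
$$4^kB_k^{-1}\preceq2\left(8I+\sum_{j<k}\frac{4^j}{\eta_j}M+3\sum_{j<k}\frac{4^j\delta_j}{\eta_j}I\right).$$
Each of the two terms in $\eta_j$ controls one of the sums:
$$\sum_{j<k}\frac{4^j}{\eta_j}\le8\cdot2^k\sum_{j<k}2^j\le8\cdot4^k,\qquad\sum_{j<k}\frac{4^j\delta_j}{\eta_j}\le\sum_{j<k}2^j\sqrt{\delta_j}\le\frac14 .$$
The upper bound follows.
\end{proof}

When $M\succeq4^{-k}I$, the operator $B_k$ is thus within a constant factor of $M^{-1}$. Algorithm \ref{ag:main} uses it to move the shift toward $\lambda_1(A)$.

\begin{algorithm}[!tb]
\caption{Multilevel Shift-and-Invert Iteration}\label{ag:main}
\begin{enumerate}
\item[] {\bf Input:} matrices $A_0,\dots,A_L$ and bounds $\delta_0,\dots,\delta_L$ satisfying \eqref{eqn:levels}; an integer $t\ge1$.
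\item[] {\bf Output:} a unit vector $x$.
\item[]
\item[] {\bf Set} $\sigma=2$, $\ell=1$
\item[] {\bf Repeat}
\begin{enumerate}
\item[] let $k$ be the least nonnegative integer with $4^{-k}\le\ell$
\item[] let $R$ denote the operator $\sum_{i=0}^{74}(I-B_kM_k)^iB_k$ for the current $\sigma$ and $k$
\item[] $y=R^tb$ for a new standard Gaussian vector $b$
\item[] $\rho=y^TRy/y^Ty$, \quad $x=Ry/\|Ry\|$
\item[] $\ell=1/(4\rho)$, \quad $\sigma=\sigma-\ell$
\end{enumerate}
\item[] {\bf Until} $\ell<4^{-L}$
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lm:alg}
Suppose that \eqref{eqn:levels} holds. With probability at least $1-9(L+1)\sqrt{2n}\,(2/3)^t$, Algorithm \ref{ag:main} returns a unit vector $x$ with
$$\lambda_1(A)-x^TAx\le4^{1-L},$$
after $O(2^{L-j}t)$ products with $A_j$ for each $j$, and $O(2^Ltn)$ other operations.
\end{lemma}

\begin{proof}
Call each pass through the loop a phase, and let $g=\sigma-\lambda_1(A)$. We show that, as long as the estimate of Proposition \ref{prop:power} does not fail, every phase begins with
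\begin{equation}\label{eqn:phase}
0<\ell\le g\le3\ell,\qquad\sigma\le2 .
\end{equation}
This holds initially, because $\|A\|\le1$.

Consider a phase that begins with \eqref{eqn:phase}. The stopping rule ensures that $k\le L$, and we have $M\succeq4^{-k}I$. By Lemma \ref{lm:rec}, the eigenvalues of $W=M_k^{1/2}B_kM_k^{1/2}$ lie in $[1/34,1]$. Moreover,
$$M_k^{1/2}RM_k^{1/2}=I-(I-W)^{75},\qquad(33/34)^{75}<7/64 .$$
Since $\delta_k\le4^{-k}/16$, we also have $M\preceq M_k\preceq\frac{19}{16}M$. It follows that $R$ is symmetric, and that
\begin{equation}\label{eqn:R}
\tfrac34M^{-1}\preceq\tfrac{57}{64}M_k^{-1}\preceq R\preceq M^{-1}.
\end{equation}
We have $\|M^{-1}\|=1/g$. By Proposition \ref{prop:power}, conditionally on the earlier phases,
$$\frac1{2g}\le\rho\le\frac1g,$$
except with probability $\sqrt{2n}\,(2/3)^t$. The new values $\ell'=1/(4\rho)$ and $g'=g-\ell'$ then satisfy $2\ell'\le g\le4\ell'$. Hence $\ell'\le g'\le3\ell'$, which is \eqref{eqn:phase}, and $g'\le3g/4$.

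A phase with index $k$ has $4^{-k}\le g<12\cdot4^{-k}$. Because $(3/4)^9<1/12$, there are at most nine phases with each index, and at most $9(L+1)$ in all. This gives the failure probability. A phase with index $k$ uses $O(2^{k-j}t)$ products with $A_j$ for each $j\le k$, and $O(2^ktn)$ other operations. Summing over $k\le L$ gives the stated counts.

Finally, consider the last phase. By \eqref{eqn:R}, we have $M\preceq R^{-1}$, and the Cauchy--Schwarz inequality gives
$$\lambda_1(A)-x^TAx\le x^TMx\le x^TR^{-1}x=\frac{y^TRy}{y^TR^2y}\le\frac{y^Ty}{y^TRy}=4\ell'<4^{1-L}. \qedhere$$
\end{proof}

We now combine the two parts.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $A\ne0$ and that \eqref{eqn:center} holds. Choose $L$ with $4m\le2^L<8m$, and apply Lemma \ref{lm:approx} with $S=4L+6\le20n$. Suppose that \eqref{eqn:approx} holds. Choose $t=O(q\ln n)$ so that
$$(9L+10)\sqrt{2n}\,(2/3)^t\le n^{-q}/2 .$$

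We first find the scale of $A$. Let $\rho$ be the Rayleigh quotient given by Proposition \ref{prop:power} for the square of $A^{(2)}$, and let $\mu=2\sqrt\rho$. Since $\frac34\|A\|\le\|A^{(2)}\|\le\frac54\|A\|$, we have $\|A\|\le\mu\le\frac52\|A\|$, unless that estimate fails. The matrix $A/\mu$ and its approximations $A_j=A^{(4j+6)}/\mu$ then satisfy \eqref{eqn:levels} with $\delta_j=16^{-j}/64$. By Lemma \ref{lm:alg}, Algorithm \ref{ag:main} returns a unit vector $x$ with
\begin{equation}\label{eqn:final}
\lambda_1(A)-x^TAx\le4^{1-L}\mu\le\frac{\|A\|}{m^2}.
\end{equation}
The total failure probability is at most $n^{-q}$, and \eqref{eqn:center} gives $\err(A,x)\le m^{-2}$.

The preparation costs $O(L\nu n)$. Up to a constant depending on $q$, the products cost
$$\sum_{j=0}^L\big(2^{L-j}\ln n\big)\,(j+1)\,\frac{\nu n\ln(en/\nu)}{\ln n}=O\big(m\,\nu n\ln(en/\nu)\big).$$
The other operations number $O(mn\ln n)$, which is within the same bound, because $\nu\ln(en/\nu)\ge\ln(en)$ for $1\le\nu\le n$. If a failure causes the algorithm to exceed this budget or to attempt an undefined step, we stop and return any unit vector. The operation count therefore holds on every run.

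Finally, the relative error never exceeds one. For $p\le q/2$ and $m\le n$, its $p^{th}$ moment is therefore at most $m^{-2p}+n^{-q}\le2m^{-2p}$.
\end{proof}

For fixed $m\ge2$, the order $n^2$ cannot be improved. Let $A=e_ie_j^T+e_je_i^T$ for a uniformly random pair $i<j$, stored as a dense array. A unit vector with $\err(A,x)\le1/4$ has $x_ix_j\ge1/4$, and so $|x_i|,|x_j|\ge1/4$. Any one vector therefore succeeds for at most $\binom{16}2$ pairs. An algorithm that reads $o(n^2)$ entries sees only zeros with probability $1-o(1)$, and succeeds with probability $o(1)$.

\section{Precision Dependent Bounds}

Lemma \ref{lm:alg} makes no reference to the entries of $A$. It applies whenever an operator can be applied cheaply at low accuracy, as is the case for truncated expansions and compressed kernel matrices. In this section, we show that it uses such approximations optimally.

Let $\|A\|\le1$. Suppose that, for each $\delta\in(0,1]$, there is a fixed matrix $A(\delta)\in\mathcal S^n$ with $\|A-A(\delta)\|\le\delta$. An algorithm may request a product with $A(\delta)$ at cost $\delta^{-\gamma}$, where $\gamma\ge0$. It has no other access to $A$, and only these products are charged. For the lower bound, we recall the following result.

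\begin{proposition}[{\cite[Theorem 1, $r=1$]{SER}}]\label{prop:ser}
There is a constant $c_1>0$ with the following property. For every $g\in(0,1/2]$ and all $n$ sufficiently large in terms of $g$, there is a random $H\in\mathcal S^n$ with $\|H\|\le6$ such that, if a randomized algorithm makes at most $c_1g^{-1/2}\ln n$ adaptive products with $H$ and returns a unit vector $x$, then $\lambda_1(H)-x^THx>g/12$ with probability at least $1/2$.
\end{proposition}

The error in \cite{SER} is stated relative to $\lambda_1(H)$. The form above follows because the matrix used there, a conditioned rank-one perturbation of a Gaussian orthogonal ensemble matrix, has $\lambda_1(H)=\|H\|\le6$, and has $\lambda_1(H)\ge1$ with probability $1-o(1)$.

\begin{theorem}\label{thm:prec}
Fix $\gamma\ge0$, and let $n^{-2}\le\epsilon\le1/144$. A unit vector $x$ with $\lambda_1(A)-x^TAx\le\epsilon$ can be found, with probability at least $1-1/n$, at cost
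$$O\big(\epsilon^{-\max\{\gamma,1/2\}}\ln n\big)\quad\text{if }\gamma\ne\tfrac12,\qquad O\big(\epsilon^{-1/2}\ln^2(1/\epsilon)\ln n\big)\quad\text{if }\gamma=\tfrac12 .$$
Conversely, if $n$ is sufficiently large in terms of $\epsilon$, then every algorithm that succeeds with probability at least $2/3$ for all $A$ and all families $A(\delta)$ has worst-case cost $\Omega\big(\epsilon^{-\max\{\gamma,1/2\}}\ln n\big)$. The constants depend only on $\gamma$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lm:alg} with $L=\lceil\log_4(4/\epsilon)\rceil$, $t=O(\ln n)$, and $A_j=A(\delta_j)$. The cost is $O(\Sigma\ln n)$, where $\Sigma=\sum_j2^{L-j}\delta_j^{-\gamma}$. In each case below, \eqref{eqn:levels} holds if $c>0$ is small enough in terms of $\gamma$.
\begin{itemize}
\item If $\gamma<1/2$, choose $\alpha>4$ with $\alpha^\gamma<2$, and let $\delta_j=c\,\alpha^{-j}$. Then $\Sigma=O(2^L)$.
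\item If $\gamma>1/2$, choose $\alpha\in[3,4)$ with $\alpha^\gamma>2$, and let $\delta_j=c\,4^{-L}\alpha^{L-j}$. Then $\Sigma=O(4^{\gamma L})$.
\item If $\gamma=1/2$, let $\delta_j=c\,4^{-j}/(L+1)^2$. Then $\Sigma=O(L^22^L)$.
\end{itemize}
This proves the upper bounds.

For the lower bound, let $144\epsilon\le\delta\le1$, and take $H$ from Proposition \ref{prop:ser} with $g=72\epsilon/\delta$. Set $A=\delta H/6$, and let $A(\delta')$ equal $A$ for $\delta'\le\delta$ and zero for $\delta'>\delta$. A product either returns zero regardless of $H$, or amounts to one product with $H$ and costs at least $\delta^{-\gamma}$. Error $\epsilon$ for $A$ is error $g/12$ for $H$. The worst-case cost is therefore at least
$$c_1\,\delta^{-\gamma}\sqrt{\delta/(72\epsilon)}\,\ln n .$$
The choices $\delta=1$ and $\delta=144\epsilon$ complete the proof.
\end{proof}

In particular, if the price of a product grows only as a power of $\ln(1/\delta)$, then the total cost is of the same order as if the crudest approximation were exact. The three cases parallel those in the complexity theorem for multilevel Monte Carlo methods \cite{Gi}.

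\section{Estimates for Several Eigenvalues, Condition Number, and Norm}

In this section, we extend Theorem \ref{thm:main} to other spectral quantities. Throughout, $q\ge1$ is fixed, implied constants depend only on $q$, and $1\le m\le n$.

The uniform estimate for $\lambda_i$ in \cite[Theorem 5.2]{U} depends on both the dimension and the gaps between $\lambda_1,\dots,\lambda_i$. Deflation gives an error estimate that depends on neither.

\begin{corollary}\label{cor:several}
Let $A\in\mathcal S^n$ have $\nu n$ stored entries, and let $1\le K\le n$. In
$$O\big(Km\,\nu n\ln(en/\nu)+K^2mn\ln n\big)$$
operations, one can compute orthonormal vectors $x_1,\dots,x_K$ such that, with probability at least $1-n^{-q}$, the Ritz values $\theta_1\ge\dots\ge\theta_K$ of $A$ on their span satisfy $\theta_i\le\lambda_i(A)$ and
$$\frac1K\sum_{i=1}^K\frac{\lambda_i(A)-\theta_i}{\lambda_1(A)-\lambda_n(A)}\le\frac1{m^2}.$$
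For $K\le n/\ln n$, the number of operations is $O(Kmn^2)$.
\end{corollary}

\begin{proof}
Construct $\mu$ and $A_0,\dots,A_L$ as in the proof of Theorem \ref{thm:main}, with $q+1$ in place of $q$. To find $x_i$, run Algorithm \ref{ag:main} in the subspace $V_i=\{x_1,\dots,x_{i-1}\}^\perp$, with every matrix replaced by its compression to $V_i$. Compression preserves \eqref{eqn:levels}, and adds $O(Kn)$ operations to each of the $O(m\ln n)$ products and random vectors.

By the Courant--Fischer theorem, the largest eigenvalue of the compression of $A$ to $V_i$ is at least $\lambda_i$. Hence, with probability at least $1-Kn^{-q-1}$,
$$x_i^TAx_i\ge\lambda_i-(\lambda_1-\lambda_n)/m^2,\qquad i=1,\dots,K .$$
The sum of the left-hand sides is $\sum_i\theta_i$. The inequalities $\theta_i\le\lambda_i$ follow from Cauchy interlacing.
\end{proof}

Next, we consider the condition number $\kappa(A)=\lambda_1(A)/\lambda_n(A)$. The following is a counterpart of the upper bound in \cite[Corollary 5.3]{U}.

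\begin{corollary}\label{cor:cond}
Let $A\in\mathcal S^n$ be positive definite, with $\nu n$ stored entries. In $O(m\nu n\ln(en/\nu))$ operations, one can compute a number $\hat\kappa\le\kappa(A)$ such that
$$\bP\left[\frac{\kappa(A)-\hat\kappa}{\kappa(A)}\le\frac{\kappa(A)}{m^2}\right]\ge1-2n^{-q}.$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $A$ and to $-A$. Let $\theta_+$ and $\theta_-$ be the Rayleigh quotients of $A$ at the two resulting vectors, and set $\hat\kappa=\theta_+/\theta_-$. If both runs succeed, then
$$1-\frac{\theta_+}{\lambda_1}\cdot\frac{\lambda_n}{\theta_-}\le\frac{\lambda_1-\theta_+}{\lambda_1}+\frac{\theta_--\lambda_n}{\lambda_n}\le\frac1{m^2}+\frac{\kappa(A)-1}{m^2}. \qedhere$$
\end{proof}

Finally, the norm of a dense matrix of any shape can be approximated to fixed accuracy in a linear number of operations.

\begin{corollary}\label{cor:norm}
Let $Y\in\R^{a\times n}$ with $a\ge n\ge2$. In $O(man)$ operations, one can compute a unit vector $x\in\R^n$ such that
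$$\bP\big[\|Yx\|^2\ge(1-m^{-2})\|Y\|^2\big]\ge1-n^{-q}.$$
\end{corollary}

\begin{proof}
We may assume that $Y\ne0$. Let $r\le\|Y\|$ be the largest norm of a column of $Y$. The matrix $G=\sqrt a\,Y/r$ satisfies $\|G\|_F^2\le an$, and so Lemma \ref{lm:digits} applies with $z=an$. Set $Y^{(s)}=rG^{(s+5)}/\sqrt a$ and $h=2^{-s-5}r$.

We apply Proposition \ref{prop:bvh}, with $v=h$, $\beta=h/\sqrt a$, and $u=3h$, to the symmetric matrix with zero diagonal blocks and off-diagonal block $Y^{(s)}-Y$. Except with probability $2ae^{-9c_0a}$, this gives
$$\|Y^{(s)}-Y\|\le8h\le2^{-s-2}\|Y\| .$$
If $n$ is below a constant depending on $q$, we instead take $Y^{(s)}=Y$.

It follows that $A=Y^TY$ and $A^{(s)}=(Y^{(s)})^TY^{(s)}$ satisfy \eqref{eqn:approx} with probability at least $1-n^{-q}/2$. A product with $A^{(s)}$ costs $O((s+1)an/\ln n)$ operations. The proof of Theorem \ref{thm:main} now yields \eqref{eqn:final}, which does not rely on \eqref{eqn:center}, in $O(man)$ operations. Since $\lambda_1(A)=\|A\|=\|Y\|^2$, this is the desired estimate.
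\end{proof}

For matrices with $n^{2-c}$ entries, Theorem \ref{thm:main} has the same order of cost as the Lanczos method. We leave open whether a fixed accuracy can always be reached for such matrices in $O(\nu n)$ operations.

\end{document}
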